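\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{amsmath,amsthm,amssymb}
\hideLIPIcs
\nolinenumbers

\title{The Complexity of Small Controllers for Hanoi Omega-Games}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\keywords{Reactive synthesis, Hanoi omega-games, circuit size, approximation}

\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ap}{\mathcal{P}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\PIn}{Player~\textsf{In}}
\newcommand{\POut}{Player~\textsf{Out}}
\newcommand{\MinCtrl}{\textnormal{\textsc{MinCtrl}}}
\newcommand{\NP}{\ensuremath{\mathbf{NP}}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\PSPACE}{\ensuremath{\mathbf{PSPACE}}}
\newcommand{\Stwo}{\ensuremath{\mathbf{prS_2}}}
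\newcommand{\Sig}[1]{\ensuremath{\boldsymbol{\Sigma_{#1}}}}
\newcommand{\Pii}[1]{\ensuremath{\boldsymbol{\Pi_{#1}}}}

\begin{document}
\maketitle

\begin{abstract}
A Hanoi omega-game is played on a deterministic automaton whose transitions carry Boolean guards. Recent work studies the complexity of deciding who wins such a game. A synthesis tool, however, has to deliver a circuit, preferably a small one. We study the problem of minimizing the number of gates and latches of a winning controller, for a game of size $N$ and a size bound written in unary. We prove that the problem is PSPACE-complete and remains so when a factor $N^{1-\varepsilon}$ is tolerated, already for safety games. The exponent is optimal unless PSPACE equals $\Sigma_2$: for Rabin conditions, and hence for parity and safety, a factor $O(N)$ brings the problem down to $\Sigma_2$. For sufficiently large polynomial factors we determine the exact complexity of the gap problem. It is complete for promise symmetric alternation for safety and parity conditions, for $\Sigma_2$ for Rabin, for $\Pi_2$ for Streett, and for PSPACE for Muller and Emerson-Lei. For parity games won by the controller, we give a zero-error randomized algorithm with a SAT oracle that finds a circuit within a factor $O(N^2)$ of the optimum, in expected time polynomial in $N$ and the optimum. Finally, for all Emerson-Lei conditions, the smallest controller is at most $N^{O(1)}$ times larger than the combinational circuits that a strategy with unlimited memory needs to answer single rounds.
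\end{abstract}

\section{Introduction}

The Hanoi Omega-Automata (HOA) format~\cite{hoa} lists the states of an automaton explicitly and labels its transitions with Boolean formulas over atomic propositions. Splitting the propositions of a deterministic automaton into inputs and outputs turns it into a game between an environment and a controller. Filiot, Joseph, P\'erez and Sunny~\cite{fjps} call these \emph{Hanoi omega-games} (HOGs) and study the complexity of deciding the winner.

Synthesis does not stop at the winner. In the SYNTCOMP competition~\cite{syntcomp}, where HOGs serve as benchmarks, a synthesis tool returns a sequential circuit, and smaller circuits earn a better quality score. Tools put considerable effort into this step~\cite{bloem,semml}. We ask how close to the smallest circuit one can get, and at what computational cost.

\subparagraph{Why are small controllers a separate problem?}
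Consider the following variant of the running example of~\cite{fjps}, with $M$ request lines and one grant:
\[
G\bigl((r_1\lor\dots\lor r_M)\rightarrow F g\bigr)\ \land\ G(g\rightarrow X\lnot g).
\]
It has an automaton with a constant number of states and guards of size $O(M)$. A circuit that keeps track of pending requests must read every $r_i$, so it has size $\Omega(M)$. Yet a single latch that grants in every other round wins the game. Thus the smallest controller need not know the state of the automaton. It may also run through exponentially many states of its own, if that saves gates. Neither effect is visible in an algorithm that only computes winning regions.

\subparagraph{What was known?}
For explicit alphabets, with size measured in states, minimizing strategies is \NP-hard, even approximately~\cite{ehlers}. Gelderie~\cite{gelderie} showed that explicit Muller and Streett games have strategies implemented by Turing machines of polynomial size. Fearnley, Peled and Schewe~\cite{fps} proved that all realizable CTL specifications have small and fast implementations if and only if $\mathbf{EXPTIME}\subseteq\mathbf{P}/\mathrm{poly}$.

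A single round of a HOG is an instance of Boolean functional synthesis. For that problem, Juba and Meel~\cite{jubameel} give algorithms with an \NP{} oracle when the outputs are uniquely determined or when few output valuations suffice. We are not aware of earlier results on approximating the smallest sequential circuit for a game with Boolean guards.

\subparagraph{Contributions.}
We count the gates and latches of a controller; inputs and outputs are free. Let $N$ be the size of the game. In decision problems, the bound on the controller is written in unary.
\begin{itemize}
\item Approximating the smallest controller within $N^{1-\varepsilon}$ is \PSPACE-complete for every standard acceptance condition, even on games that the controller is known to win (\Cref{thm:pspace}). For Rabin conditions a factor $O(N)$ can be achieved in \Sig2 (\Cref{thm:rabin}). Hence for safety, parity and Rabin games, \PSPACE-hardness stops exactly at exponent~$1$, unless $\PSPACE=\Sig2$.
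\item For every Emerson-Lei condition, memory accounts for at most a factor $N^{O(1)}$ in circuit size (\Cref{thm:el}). As a result, all winnable HOGs have polynomial-size controllers if and only if all true $\forall\exists$ formulas have polynomial-size Skolem circuits (\Cref{cor:skolem}).
\item For winnable parity HOGs, a zero-error randomized algorithm with a SAT oracle finds a controller within a factor $O(N^2)$ of the optimum, in expected time polynomial in $N$ and the optimum (\Cref{thm:sat}).
\item For all sufficiently large constants $c$, we give the exact complexity of approximation within $N^c$ (\Cref{thm:classification}).
\end{itemize}
The table compares these bounds with those for deciding the winner. Here \Stwo{} is the promise version of symmetric alternation.

\begin{table}[!htb]
\centering
\renewcommand{\arraystretch}{1.25}
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Acceptance} & \textbf{Winner}~\cite{fjps} & \textbf{Factor} $N^{1-\varepsilon}$ & \textbf{Factor} $N^{c}$\\
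\hline
\shortstack[l]{\\ Reachability, safety,\\ (co-)B\"uchi, parity} & \Pii2-complete & \PSPACE-complete & \Stwo-complete\\
\hline
Streett & \Pii2-complete & \PSPACE-complete & \Pii2-complete\\
\hline
Rabin & \Pii2-hard, in \Sig3 & \PSPACE-complete & \Sig2-complete\\
\hline
Muller, Emerson-Lei & \PSPACE-complete & \PSPACE-complete & \PSPACE-complete\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and $\val(P)$ for the set of Boolean valuations of a set $P$.

\subparagraph*{Hanoi Omega-Games.}
We follow~\cite{fjps}. A HOG $\G$ has a finite set $Q$ of states, an initial state $q_0$, propositions $\ap=\ap_{\textsf{in}}\uplus\ap_{\textsf{out}}$, a set $\Delta$ of transitions, and an acceptance condition. A transition has a source, a target, a color and a \emph{guard}, which is a Boolean formula over $\ap$. At each state, every valuation satisfies the guard of exactly one outgoing transition. The \emph{size} $N$ of $\G$ is $|Q|+|\ap|$ plus the total length of the guards and of the acceptance condition.

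In each round \PIn{} picks a valuation of $\ap_{\textsf{in}}$, then \POut{} picks a valuation of $\ap_{\textsf{out}}$, and the matching transition is taken. A strategy of \POut{} maps a history $h$ and the current input $x$ to an output $\lambda(h,x)$. It is winning if all resulting runs are accepting.

\subparagraph*{Acceptance Conditions.}
An \emph{Emerson-Lei} condition is a Boolean combination of atoms $\mathsf{Inf}(C)$, stating that some color of $C$ occurs infinitely often, and $\mathsf{Fin}(C)=\lnot\mathsf{Inf}(C)$. B\"uchi and co-B\"uchi conditions are single atoms. A \emph{Rabin} condition has the form $\bigvee_i(\mathsf{Inf}(E_i)\land\mathsf{Fin}(F_i))$, and a \emph{Streett} condition is the negation of one. The \emph{parity} condition asks that the largest color seen infinitely often be even; it is both Rabin and Streett. A \emph{Muller} condition has its classical meaning: the set of colors seen infinitely often must equal one of a given list of sets.

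\emph{Reachability} asks that some color from a given set occur, and \emph{safety} that only such colors occur. Redirecting transitions to a sink and recoloring turns these two conditions, as well as B\"uchi and co-B\"uchi, into parity conditions. The winning strategies are unchanged and the size remains $O(N)$. In upper bounds we assume that this has been done. In particular, acceptance does not depend on finite prefixes.

\subparagraph*{Controllers.}
Circuits consist of binary AND gates, with negations and constants available for free, as in the AIGER format. Another finite complete basis would change only constant factors. A \emph{controller} consists of latches with given initial values and a circuit. In each round the circuit computes the outputs and the next latch values from the inputs and the current latch values. Its \emph{size} is the number of gates plus the number of latches. Let $\opt(\G)$ be the least $s\geq1$ such that some controller of size at most $s$ is winning, and $\infty$ if there is none.

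For a function $\rho\geq 1$, the promise problem $\MinCtrl_\rho$ takes a HOG $\G$ and an integer $s\geq1$ in unary. The instance is \emph{positive} if $\opt(\G)\leq s$ and \emph{negative} if $\opt(\G)>\rho(N)\cdot s$. The case $\rho=1$ is exact minimization.

\subparagraph*{Complexity Classes.}
We write \Sig{i} and \Pii{i} for the levels of the polynomial hierarchy. A promise problem is in a class of languages if some language in the class contains all positive instances and no negative one. Hardness refers to polynomial-time many-one reductions.

A promise problem is in \Stwo~\cite{canetti,russell} if there is a polynomial-time predicate $V(I,y,z)$, with $y$ and $z$ of fixed polynomial length, such that $\exists y\forall z\,V(I,y,z)$ holds for positive instances $I$ and $\exists z\forall y\,\lnot V(I,y,z)$ holds for negative ones.

\subparagraph*{Known Results.}
We use the following facts.
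\begin{description}
\item[(F1)] Finite turn-based Rabin games are determined. If the player with the Rabin objective wins, that player has a memoryless winning strategy~\cite{zielonka}.
\item[(F2)] One can decide in polynomial time whether a finite colored graph has an infinite path satisfying a given Streett condition~\cite{emersonlei}.
\item[(F3)] For all $p,m,s\leq t$ with $t\geq2$, there is a \emph{universal circuit} $U(z,x)$ with $O(t\log t)$ gates and $O(t\log t)$ control bits $z$. Every circuit with $p$ inputs, $m$ outputs and at most $s$ gates computes $U(z,\cdot)$ for some $z$~\cite{valiant}.
\item[(F4)] Given a circuit that accepts at least one string, a uniformly random accepted string can be generated in expected polynomial time with an \NP{} oracle~\cite{bgp}.
\item[(F5)] Deciding the winner of an explicit turn-based game with colored vertices and a Muller condition is \PSPACE-complete~\cite{hunterdawar}.
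\end{description}

\section{Controllers Close to the Optimum}

In this section we show that minimization is \PSPACE-complete, even up to a factor $N^{1-\varepsilon}$. We start with the upper bound.

\begin{lemma}\label{lem:inpspace}
For all the acceptance conditions above, $\MinCtrl_1$ is in \PSPACE.
\end{lemma}
\begin{proof}
Enumerate the controllers of size at most $s$. The vertices of the product of $\G$ with such a controller have polynomial length, and its edges can be tested in polynomial space. The controller loses if and only if the product has a reachable closed walk whose set of colors violates the acceptance condition. Such a walk can be guessed edge by edge, storing only its first vertex, its current vertex and its colors. Savitch's theorem concludes the proof.
\end{proof}

For the lower bound, we use the fact that a small circuit cannot read a long disjunction in full. \PIn{} can therefore tell the automaton something that the controller does not learn. He uses this to select, in secret, one bit of a computation that the automaton will check. Checking a computation one cell at a time goes back to Kozen~\cite{kozen}, and explicit budgets on observations are studied in~\cite{budget,sensing}. Our game has perfect information and no such budget, so it is circuit size alone that hides the choice.

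\begin{lemma}\label{lem:pspacehard}
Let $0<\varepsilon\leq1$. For each of the acceptance conditions above, $\MinCtrl_{N^{1-\varepsilon}}$ is \PSPACE-hard, even on games with $\opt(\G)\leq N$.
\end{lemma}
\begin{proof}
Fix a deterministic polynomial-space machine that always halts and decides a \PSPACE-complete language. Given an input $w$, encode its configurations by $k\geq2$ bits, with $k$ polynomial in $|w|$. Bit~$1$ is set exactly in accepting configurations and bit~$2$ exactly in rejecting ones. With the usual cell-by-cell encoding, we can construct formulas $F_1,\dots,F_k$ of polynomial size that compute the successor of every non-halting configuration. Let $c_1,\dots,c_T$ be the computation on $w$, where only $c_T$ is halting.

\emph{The game.} Let $M$ be a number to be fixed later. The inputs form $k-1$ blocks of $M$ propositions each, and $h_i$ denotes the disjunction of block $i$. An input valuation \emph{selects} the least $i$ for which $h_i$ holds, and selects $k$ if there is none. The outputs are $y_1,\dots,y_k,u,v$. The states are $q_0$, two sinks $\top$ and $\bot$, and the pairs $(i,b)\in[k]\times\{0,1\}$. The transitions are as follows.
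\begin{itemize}
\item From $q_0$, if $u$ is true, go to $\top$ when $v\leftrightarrow h_1$ holds and to $\bot$ otherwise.
\item From $q_0$, if $u$ is false and the input selects $i$, go to $(i,c_1[i])$.
\item From $(i,b)$, go to $\bot$ if $y_i\neq b$ or $y_2$ holds. Otherwise go to $\top$ if $y_1$ holds. Otherwise go to $(i,F_i(y))$.
\end{itemize}
The loop on $\top$ has color $2$, the loop on $\bot$ has color $1$, and all other transitions have color~$3$. Each type of acceptance condition has an instance of constant size that accepts the runs reaching $\top$ and rejects the runs reaching $\bot$. Nothing else about the condition will matter.

The size of the game satisfies $N\leq PM$, where $P$ is polynomial in $|w|$ and independent of~$M$. The controller with $u=1$ and $v=h_1$ wins, so $\opt(\G)\leq M\leq N$.

\emph{Accepted inputs.} Consider a controller that ignores its inputs, sets $u=0$, and outputs $y=c_t$ in round $t+1$ for all $t\leq T$. It needs $k$ latches for the configuration, one latch to mark the first round, and gates for $F_1,\dots,F_k$. Its size $s$ is polynomial in $|w|$ and independent of $M$. If $w$ is accepted, every play reaches $\top$, and so $\opt(\G)\leq s$.

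\emph{Rejected inputs.} Suppose that $w$ is rejected, and take a controller of size $\sigma$ with $2\sigma+k+2<M$. At most $2\sigma+k+2$ inputs are wired to a gate, a latch or an output. Hence every block contains an unused input. For $i<k$, let $\xi_i$ be the input sequence in which one unused input of block $i$ is true in the first round, and everything else is false. Let $\xi_k$ be the all-false sequence. Then $\xi_i$ selects $i$, and the controller produces the same outputs on $\xi_1,\dots,\xi_k$.

If it sets $u=1$ in the first round, then one of $\xi_1$ and $\xi_k$ leads to $\bot$. Otherwise, let $y^t$ be its output in round $t+1$. If $y^t=c_t$ for all $t\leq T$, the play reaches $\bot$ because $c_T$ is rejecting. If not, take the least $t$ with $y^t\neq c_t$, and an index $i$ at which they differ. On $\xi_i$, the automaton starts round $t+1$ in state $(i,c_t[i])$ and moves to $\bot$. The controller loses in all cases, so $\opt(\G)\geq(M-k-2)/2$.

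Finally, choose a polynomially bounded $M$ with $M\geq2(k+2)$ and $M^\varepsilon>4Ps$. For rejected inputs we get
\[
\opt(\G)\ \geq\ M/4\ >\ PM^{1-\varepsilon}s\ \geq\ N^{1-\varepsilon}s.
\]
Thus $w\mapsto(\G,s)$ is the required reduction.
\end{proof}

\Cref{lem:inpspace,lem:pspacehard} give the following result.

\begin{theorem}\label{thm:pspace}
For every $0<\varepsilon\leq1$, the problem $\MinCtrl_{N^{1-\varepsilon}}$ is \PSPACE-complete for reachability, safety, B\"uchi, co-B\"uchi, parity, Rabin, Streett, Muller and Emerson-Lei HOGs. It is hard even on games won by \POut.
\end{theorem}

\section{Controllers and Single-Round Responses}

We now separate the logic that answers one round from the memory that links the rounds.

\subparagraph*{Responses.}
For a state $q$, let $I_q$ and $O_q$ be the inputs and outputs that occur in the guards leaving $q$. Let $p_q=|I_q|$, and let $g_q$ be the total length of these guards. Then $1\leq g_q$, $|I_q|+|O_q|\leq g_q$ and $\sum_q g_q\leq N$. A \emph{response at $q$} is a function $f:\val(I_q)\to\val(O_q)$. We write $\delta(q,f,x)$ for the transition taken from $q$ on input $x$ and output $f(x)$, and we put
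\[
\Post(q,f)=\{\delta(q,f,x)\mid x\in\val(I_q)\}.
\]
When a response is given by a circuit, $|f|$ is its number of gates.

\subparagraph*{The Commitment Game.}
Let $\R$ assign a non-empty set $\R(q)$ of responses to each state. The finite turn-based game $\G[\R]$ starts in $q_0$. At a state $q$, \POut{} picks $f\in\R(q)$. Then \PIn{} picks a transition in $\Post(q,f)$, and the play continues from its target. \POut{} wins if the sequence of transitions is accepting.

For bounds $\bar s=(s_q)_{q\in Q}$, we write $\G[\bar s]$ when $\R(q)$ consists of the responses computable with at most $s_q$ gates. We write $\G[s]$ when all bounds equal $s$. The \emph{response size} $\res(\G)$ is the least $s\geq1$ such that \POut{} wins $\G[s]$, or $\infty$. It charges nothing for the memory or the computation that she uses between rounds.

\begin{lemma}\label{lem:res}
We have $\res(\G)\leq\opt(\G)$. Moreover, $\res(\G)$ is finite if and only if \POut{} wins $\G$, and in that case $\res(\G)\leq2^{O(N)}$.
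\end{lemma}
\begin{proof}
Let $\lambda$ be a winning strategy in $\G$. In the commitment game, \POut{} maintains a history $h$ consistent with $\lambda$ whose run is the sequence of transitions played so far. At $q$ she picks the response $f$ obtained from $\lambda(h,\cdot)$ by setting the inputs outside $I_q$ to false and dropping the outputs outside $O_q$. When \PIn{} picks a transition $\delta(q,f,x)$, she extends $h$ by $x$, padded with false values, and the answer of $\lambda$. All resulting plays are accepting.

If $\lambda$ is a controller of size at most $s$, fixing its latch values shows that each such $f$ needs at most $s$ gates. In general, every response is computable with $2^{O(N)}$ gates. Conversely, a winning strategy in a commitment game can be followed in $\G$ by applying the chosen response to the actual input.
\end{proof}

\subsection{Rabin Conditions}

A \emph{plan} is a triple $(D,T,(f_q)_{q\in D})$ with the following properties:
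\begin{itemize}
\item $q_0\in D\subseteq Q$, and $T$ is a set of transitions with sources and targets in $D$;
\item every infinite path in $T$ is accepting;
\item each $f_q$ is a circuit computing a response at $q$.
\end{itemize}
For Rabin conditions, plans can be recognized in polynomial time by (F2). A plan \emph{fails} on a pair $(q,x)$ if $q\in D$ and $\delta(q,f_q,x)\notin T$. It is \emph{correct} if it fails on no pair.

\begin{lemma}\label{lem:plans}
Let $\G$ be a Rabin HOG.
\begin{enumerate}
\item If \POut{} wins $\G[\bar s]$, there is a correct plan with $|f_q|\leq s_q$ for all $q\in D$.
\item A correct plan can be turned in polynomial time into a winning controller of size $\sum_{q\in D}|f_q|+O(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, (F1) gives a memoryless winning strategy $q\mapsto f_q$. Let $D$ be the set of states visited by the plays consistent with it, and let $T=\bigcup_{q\in D}\Post(q,f_q)$. Every infinite path in $T$ is a suffix of such a play and is therefore accepting.

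For Item~2, use one latch $\ell_q$ for each $q\in D$, true exactly when the current state is $q$. An output $o$ is the disjunction of $\ell_q\land f_q(x)(o)$ over the states $q\in D$ with $o\in O_q$. The next value of $\ell_{q'}$ is the disjunction of $\ell_q\land\varphi$ over the transitions of $T$ that enter $q'$, where $q$ is the source and $\varphi$ the guard. Apart from the circuits $f_q$, this takes $O(\sum_q g_q)$ gates and latches. Since the plan is correct, all runs stay in $T$.
\end{proof}

\begin{theorem}\label{thm:rabin}
There is a constant $a$ such that $\MinCtrl_{aN}$ is in \Sig2 for Rabin HOGs, and hence for parity, B\"uchi, co-B\"uchi, reachability and safety HOGs.
\end{theorem}
\begin{proof}
Guess a plan with at most $s$ gates per state, and check in \coNP{} that it is correct. If $\opt(\G)\leq s$, such a plan exists by \Cref{lem:res,lem:plans}. If such a plan exists, then $\opt(\G)\leq|Q|s+O(N)\leq aNs$.
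\end{proof}

\subsection{Emerson-Lei Conditions}

Beyond Rabin conditions, a winning strategy may need exponentially many memory states~\cite{djw}, and finding a winning move is \PSPACE-hard by (F5). We show that a small circuit can nevertheless schedule the responses. It searches for its next subgoal in the background, one machine step per round, and plays harmless responses in the meantime.

The decomposition below is a form of the recursion of McNaughton and Zielonka~\cite{mcnaughton,zielonka}. Spreading an expensive computation over many rounds is an idea of Gelderie~\cite{gelderie} for explicit games. Here the background search must also find the response circuits, and we need the total size to be linear in $\res(\G)$.

Fix a commitment game $\G[\R]$. Call a non-empty set $A\subseteq\Delta$ \emph{accepting} if its set of colors satisfies the acceptance formula. For $Y\subseteq Q$, let $A_Y$ be the set of transitions of $A$ with target in $Y$.

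A \emph{task} is a triple $(W,A,B)$, where $W\subseteq Q$, the sets $A,B\subseteq\Delta$ are disjoint, and $A_W=A$. A \emph{table} for it is a choice of responses $\theta(q)\in\R(q)$, for $q\in W$, such that $\Post(q,\theta(q))\subseteq A\cup B$. By induction on $|A|$, a task is \emph{solvable} if it has a table and one of the following holds.
\begin{description}
\item[(S1)] $A$ is empty.
\item[(S2)] $A$ is accepting, and $(W,A\setminus\{e\},B\cup\{e\})$ is solvable for every $e\in A$.
\item[(S3)] $A$ is non-empty and not accepting, and there are $Y\subseteq W$ and $A'\subsetneq A$ such that $A_Y\neq\emptyset$ and both $(W,A\setminus A_Y,B\cup A_Y)$ and $(Y,A',B)$ are solvable tasks.
\end{description}

A play \emph{meets} $(A,B)$ if either its first transition outside $A$ belongs to $B$, or it stays in $A$ forever and is accepting. Let $\mathrm{Win}(A,B)$ be the set of states from which \POut{} can ensure that the play meets $(A,B)$. Moving transitions from $A$ to $B$ can only enlarge this set.

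\begin{lemma}\label{lem:solvable}
Every task $(W,A,B)$ with $W\subseteq\mathrm{Win}(A,B)$ is solvable.
\end{lemma}
\begin{proof}
We use induction on $|A|$. The first moves of the strategies witnessing $W\subseteq\mathrm{Win}(A,B)$ form a table. This settles the case $A=\emptyset$. If $A$ is accepting, (S2) follows from the observation before the lemma and the induction hypothesis.

Suppose now that $A$ is non-empty and not accepting. Let $W'\subseteq W$ be the set of targets of~$A$. We claim that $W'\cap\mathrm{Win}(A\setminus\{e\},B)\neq\emptyset$ for some $e\in A$.

Assume otherwise, and fix a strategy that ensures $(A,B)$ from some state of $W'$. Consider a finite play consistent with it that uses only transitions of $A$, and any $e\in A$. The play ends in $W'$. From there the remaining strategy ensures $(A,B)$, but it does not ensure $(A\setminus\{e\},B)$. On a continuation that meets the former and not the latter, the first transition outside $A\setminus\{e\}$ exists and equals $e$. So the finite play has a consistent extension inside $A$ that takes~$e$. Repeating this for all $e\in A$ in cyclic order gives a consistent play that stays in $A$ and takes each of its transitions infinitely often. That play is not accepting, a contradiction.

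Take $e$ as in the claim, and put $Y=W\cap\mathrm{Win}(A\setminus\{e\},B)$ and $A'=A_Y\setminus\{e\}$. Then $A_Y\neq\emptyset$, so $(W,A\setminus A_Y,B\cup A_Y)$ is solvable by induction. Next, consider a strategy that ensures $(A\setminus\{e\},B)$ from a state of $Y$. Until it takes a transition of $B$, it visits only states of $W$ from which $(A\setminus\{e\},B)$ can still be ensured, that is, states of $Y$. Hence it also ensures $(A',B)$. By induction $(Y,A',B)$ is solvable, and (S3) holds.
\end{proof}

We execute a solvable task by a recursive procedure $\textsc{Run}(W,A,B,\theta)$, where $\theta$ is a table. The procedure is called when the current state is in $W$. It is terminated, together with all its subcalls, as soon as a transition of $B$ is taken. \emph{Playing $\theta$} means using the response $\theta(q)$ at the current state $q$.
\begin{itemize}
\item In case (S1), play $\theta$.
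\item In case (S2), go through the transitions $e\in A$ in cyclic order, and for each of them call $\textsc{Run}(W,A\setminus\{e\},B\cup\{e\},\theta)$.
\item In case (S3), proceed in three phases.
\begin{enumerate}
\item Request sets $Y,A'$ as in (S3) and a table $\theta'$ for $(Y,A',B)$. Play $\theta$ until the answer arrives, which takes some finite positive number of rounds.
\item If the current state is not in $Y$, call $\textsc{Run}(W,A\setminus A_Y,B\cup A_Y,\theta)$.
\item Call $\textsc{Run}(Y,A',B,\theta')$.
\end{enumerate}
\end{itemize}

\begin{lemma}\label{lem:run}
Whatever the delays of the answers, every play produced by $\textsc{Run}(W,A,B,\theta)$ from a state of $W$ meets $(A,B)$.
\end{lemma}
\begin{proof}
We use induction on $|A|$. Playing $\theta$ in $W$ yields a transition of $A\cup B$, and transitions of $A$ lead back to $W$. This settles case (S1). In case (S2) and in Phase~2, the subcall has the same set $W$ and the same union $A\cup B$, so $\theta$ is a table for it. If Phase~2 ends without terminating the whole call, the current state is in $Y$. Thus every subcall is legal. By induction, all transitions up to termination lie in $A\cup B$.

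Suppose that no transition of $B$ is ever taken. If some subcall runs forever, the play is accepting by induction and prefix independence. This always happens in case (S3), because Phase~1 is finite and only $B$ can terminate Phase~3. In case (S2), if all subcalls terminate, then each of them ends by taking its transition $e$. The set of transitions taken infinitely often is then $A$, which is accepting.
\end{proof}

\begin{theorem}\label{thm:el}
There is a constant $\kappa$ such that every Emerson-Lei HOG $\G$ satisfies
\[
\res(\G)\ \leq\ \opt(\G)\ \leq\ N^{\kappa}\cdot\res(\G).
\]
\end{theorem}
\begin{proof}
By \Cref{lem:res}, it remains to prove the second inequality when $s=\res(\G)\leq2^{O(N)}$. Call a quantity \emph{small} if it is at most $N^{O(1)}s$. For $t=s+N$ we have $\log t=O(N)$, so $t\log^2t$ is small.

For each state $q$, (F3) gives a circuit $U_q(z,x)$ with a small description that is universal for the responses at $q$ with at most $s$ gates. Let $\R(q)$ be the set of all functions $U_q(z,\cdot)$. Then \POut{} wins $\G[\R]$. A table is represented by one control word $z$ per state, which takes a small number of bits.

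Let $W_0$ be the set of states from which \POut{} wins $\G[\R]$. Winning strategies stay in $W_0$, so the task $(W_0,\Delta_{W_0},\emptyset)$ is solvable by \Cref{lem:solvable}. By \Cref{lem:run}, running it from $q_0$ is a winning strategy. We implement this strategy in two parts.

\emph{Answering requests.} A fixed deterministic one-tape Turing machine, given $\G$, the circuits $U_q$ and a task, can answer a request in small space. It finds a table, or learns that none exists, by enumerating all $z$ and $x$ at each state and evaluating $U_q$. It tests solvability by following the inductive definition. This recursion has depth at most $|\Delta|+1$ and stores $N^{O(1)}$ bits per level, since tables need not be kept. Finally, it enumerates $Y$ and $A'$, and leaves $(Y,A',\theta')$ at fixed positions of its tape.

We store a configuration of this machine cell by cell in latches. A constant number of gates per cell suffices to perform one step, to detect halting, or to restart the machine on a new task. The descriptions of $\G$ and of the $U_q$ are hardwired. The machine makes one step per round. Only the innermost active call can be in Phase~1, so one machine suffices, and it is not restarted while that call is waiting.

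\emph{The call stack.} There are at most $|\Delta|+1$ active calls. Each stores at most two tables and $N^{O(1)}$ \emph{control bits}, which describe its task, its phase, and $e$ or $(Y,A')$. The current state of $\G$ is also kept among the control bits. In each round, the controller selects the word $z$ for the current state $q$ from the innermost table and outputs $U_q(z,x)$. It then evaluates the guards to find the transition taken.

After the round, it pops the terminated calls and advances the innermost remaining call if its subcall has ended or its answer has arrived. It then pushes calls until it reaches one in case (S1) or in Phase~1. The set $A$ shrinks with each push, so there are at most $|\Delta|$ pushes. The new control bits are a polynomial-time function of $N^{O(1)}$ bits, and so they are computed by $N^{O(1)}$ gates. Each new table is a copy of an old table or of the table on the machine's tape. The choice depends only on those $N^{O(1)}$ bits, so multiplexers of small size update the tables.

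The initial stack, including a table for the first task, is given by the initial latch values. The whole controller has small size.
\end{proof}

A \emph{Skolem circuit} for a true formula $\forall x\exists y\,\varphi(x,y)$ is a circuit $f$ such that $\varphi(x,f(x))$ holds for all $x$. Although Emerson-Lei HOGs are \PSPACE-complete, Skolem circuits are the only obstacle to small controllers.

\begin{corollary}\label{cor:skolem}
The following statements are equivalent, each with a uniform polynomial bound.
\begin{enumerate}
\item Every Emerson-Lei HOG won by \POut{} has a winning controller of polynomial size.
\item Every true Boolean formula $\forall x\exists y\,\varphi$ has a Skolem circuit of polynomial size.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume Item~1, and consider the safety game that requires $\varphi$ in every round. The first round of a winning controller is a Skolem circuit.

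Assume Item~2, and let $f$ be any response at a state $q$. Let $\varphi$ be the disjunction of the guards of $\Post(q,f)$. The formula $\forall x\exists y\,\varphi$ is true and has size $O(N)$. Hence some response $f'$ of polynomial size satisfies $\Post(q,f')\subseteq\Post(q,f)$. Replacing each $f$ by $f'$ in a winning strategy of the commitment game only removes options of \PIn. So $\res(\G)$ is polynomial, and \Cref{thm:el} applies.
\end{proof}

\section{Parity Synthesis with a SAT Oracle}

For parity conditions we can construct controllers using only an \NP{} oracle. As in the learning algorithm of Bshouty et al.~\cite{bshouty}, which also underlies~\cite{jubameel}, we sample hypotheses consistent with the counterexamples seen so far and combine them. Our hypotheses are plans. The difficulty is that different plans follow different strategies, and switching between winning strategies can lose a parity game.

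We first combine responses at a single state.

\begin{lemma}\label{lem:select}
There is a constant $a_0$ with the following property. Given a state $q$, a set $T\subseteq\Delta$ and responses $f_1,\dots,f_r$ at $q$ with at most $s$ gates each, one can construct in polynomial time a response $f$ with $|f|\leq a_0r(s+g_q)$ such that $\delta(q,f,x)\in T$ whenever $\delta(q,f_i,x)\in T$ for some $i$.
\end{lemma}
\begin{proof}
For each $i$, compute $f_i(x)$ and evaluate on it the guards of the transitions of $T$ that leave $q$. Output $f_i(x)$ for the first $i$ that satisfies one of them, and $f_r(x)$ if there is none. As $|O_q|\leq g_q$, this takes $s+O(g_q)$ gates per index.
\end{proof}

We will apply this with $r=p_q+1$. Put $\hat s_q=a_0(p_q+1)(s+g_q)$ and $\hat s=(\hat s_q)_{q\in Q}$. Since $p_q+1\leq2g_q$, we have
\begin{equation}\label{eq:shat}
\sum_{q\in Q}\hat s_q\ \leq\ 2a_0N(s+N).
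\end{equation}

Next we combine strategies. Call an edge-colored directed multigraph \emph{even} if the largest color on every simple cycle is even. Equivalently, all its infinite paths satisfy the parity condition. The next lemma distributes arbitrary even graphs among the vertices so that their mixture is even. It has the flavor of the colorful theorems of tropical convexity~\cite{gaubertmeunier}. Its role is similar to that of balanced points in query algorithms for fixed points~\cite{cly,jha}.

\begin{lemma}\label{lem:mix}
Let $r_q\geq1$ for $q\in Q$, let $t=\sum_q r_q$, and let $H_1,\dots,H_t$ be even graphs on $Q$ with colors written in unary. One can compute in polynomial time a map $\pi:[t]\to Q$ with $|\pi^{-1}(q)|=r_q$ for all $q$, such that the following graph is even:
\[
H=\bigcup_{i\in[t]}\{\text{edges of $H_i$ that leave $\pi(i)$}\}.
\]
\end{lemma}
\begin{proof}
As in the reduction from parity to mean-payoff games~\cite{jurdzinski}, give an edge $e$ of color $c$ the weight $w(e)=(-|Q|-1)^c$. A simple cycle has at most $|Q|$ edges. Its weight is therefore positive if its largest color is even, and negative otherwise.

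Since $H_i$ has no negative cycle, the Bellman--Ford algorithm gives a potential $\phi_i:Q\to\mathbb{Z}$ with $\phi_i(q')-\phi_i(q)\leq w(e)$ for every edge $e$ of $H_i$ from $q$ to $q'$. Among the maps $\pi$ with $|\pi^{-1}(q)|=r_q$ for all $q$, choose one that minimizes $\sum_i\phi_i(\pi(i))$. This is an assignment problem with weights of polynomial length, so it can be solved in polynomial time.

Let $e_1,\dots,e_k$ be a simple cycle of $H$, where $e_j$ goes from $q_j$ to $q_{j+1}$ and $q_{k+1}=q_1$. Each $e_j$ belongs to some $H_{i_j}$ with $\pi(i_j)=q_j$. The indices $i_j$ are distinct because the states $q_j$ are. Reassigning each $i_j$ to $q_{j+1}$ preserves the number of indices at every state. By minimality,
\[
0\ \leq\ \sum_{j=1}^k\bigl(\phi_{i_j}(q_{j+1})-\phi_{i_j}(q_j)\bigr)\ \leq\ \sum_{j=1}^k w(e_j).
\]
Hence the largest color on the cycle is even.
\end{proof}

\begin{theorem}\label{thm:sat}
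There is a randomized algorithm with an \NP{} oracle that, given a parity HOG $\G$ and $s\geq1$, runs in expected time polynomial in $N$ and $s$, and either returns a winning controller of size $O(N(s+N))$ or correctly reports that $\opt(\G)>s$.

Consequently, if \POut{} wins $\G$, a winning controller of size $O(N(\opt(\G)+N))$ can be found with an \NP{} oracle in expected time polynomial in $N$ and $\opt(\G)$.
\end{theorem}
\begin{proof}
We may assume that the colors are $O(N)$. Encode the plans with at most $s$ gates per state by strings of a fixed polynomial length $b$. The algorithm maintains a list $L$ of pairs $(q,x)$ with $x\in\val(I_q)$, initially empty. Let $V_L$ be the set of strings that encode a plan failing on no pair of $L$. Membership in $V_L$ can be tested in polynomial time. Put $r_q=p_q+1$ and $t=\sum_qr_q$, and repeat the following steps.
\begin{enumerate}
\item Ask the oracle whether $V_L$ is empty. If so, report that $\opt(\G)>s$.
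\item Using (F4), draw $t$ independent uniform samples from $V_L$. Let $(D_i,T_i,(f_{i,q})_q)$ be the $i$th plan.
\item Form $H_i$ from $T_i$ by adding a \emph{reset edge} from each $q\notin D_i$ to $q_0$, with an odd color larger than all colors of $\G$. Apply \Cref{lem:mix} to obtain $\pi$ and $H$.
\item Use the oracle to search for a pair $(q,x)$ on which all plans with index in $\pi^{-1}(q)$ fail. If there is one, add it to $L$ and return to Step~1.
\item Otherwise, let $D$ be the set of states reachable from $q_0$ in $H$, and let $T$ be the set of edges of $H$ with source in $D$. For $q\in D$, let $f_q$ be given by \Cref{lem:select}, applied to $T$ and the responses $f_{i,q}$ with $i\in\pi^{-1}(q)$. Return the controller of the plan $(D,T,(f_q)_q)$.
\end{enumerate}

\emph{Correctness.} If $\opt(\G)\leq s$, then \Cref{lem:res,lem:plans} give a correct plan with at most $s$ gates per state, and it belongs to every $V_L$. So a report in Step~1 is true. In Step~3, no edge of $H_i$ enters a state outside $D_i$. Reset edges thus lie on no cycle of $H_i$, and $H_i$ is even.

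Consider Step~5. A reset edge of $H$ with source in $D$ would close a cycle through $q_0$ whose largest color is odd. This is impossible because $H$ is even. Hence $T\subseteq\Delta$, and $q\in D_i$ whenever $q\in D$ and $\pi(i)=q$. In particular, the responses $f_{i,q}$ exist and $(D,T,(f_q)_q)$ is a plan.

Let $q\in D$ and $x\in\val(I_q)$. By Step~4, some $i\in\pi^{-1}(q)$ satisfies $\delta(q,f_{i,q},x)\in T_i$. This transition leaves $\pi(i)$, so it belongs to $T$. By \Cref{lem:select}, $\delta(q,f_q,x)\in T$. The plan is therefore correct. Its controller has size $O(N(s+N))$ by \Cref{lem:plans} and~\eqref{eq:shat}.

\emph{Running time.} Let $\eta=1/(2t|Q|)$. In a given iteration, call a pair \emph{rare} if less than an $\eta$ fraction of $V_L$ fails on it. The probability that at least $r_q$ of the $t$ samples fail on a fixed rare pair $(q,x)$ is at most $\binom{t}{r_q}\eta^{r_q}\leq(t\eta)^{r_q}$. The probability that this happens for some rare pair is at most
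\[
\sum_{q\in Q}2^{p_q}\Bigl(\frac{1}{2|Q|}\Bigr)^{p_q+1}\ \leq\ \frac12.
\]
This event is defined without reference to $\pi$. So, conditionally on the past, an iteration either stops or removes at least an $\eta$ fraction of $V_L$ with probability at least $1/2$.

Initially $|V_L|\leq2^b$. After $B=\lceil b/\eta\rceil+1$ such removals, $V_L$ is empty. The number of iterations is thus dominated by the waiting time for $B+1$ heads of a fair coin, whose fixed moments are polynomial in $B$. Each iteration takes expected time polynomial in $N$, $s$ and $|L|$. This proves the first statement.

For the second statement, run the algorithm with $s=1,2,4,\dots$ until it returns a controller. This happens for some $s<2\,\opt(\G)$.
\end{proof}

\begin{remark}
\Cref{thm:sat} is compatible with the \Pii2-hardness of deciding the winner. The running time depends on $\opt(\G)$, and a report that $\opt(\G)>s$ does not say who wins.
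\end{remark}

\section{Controllers Within a Polynomial Factor}

It remains to classify approximation within a polynomial factor. Plans certify that a small controller exists. For Streett conditions, we now give certificates that none exists.

A \emph{refutation} is a triple $(D,S,(X_q)_{q\in D})$ with the following properties:
\begin{itemize}
\item $q_0\in D\subseteq Q$, and $S$ is a set of transitions with sources and targets in $D$;
\item no infinite path in $S$ is accepting;
\item $X_q\subseteq\val(I_q)$ for each $q\in D$.
\end{itemize}
For Streett conditions, refutations can be recognized in polynomial time by (F2). A refutation is \emph{$s$-correct} if, for every $q\in D$ and every response $f$ at $q$ with at most $s$ gates, some $x\in X_q$ satisfies $\delta(q,f,x)\in S$. The sets $X_q$ are a relational form of the anti-checkers of Lipton and Young~\cite{liptonyoung}.

\begin{lemma}\label{lem:refute}
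Let $\G$ be a Streett HOG and $s\geq1$.
\begin{enumerate}
\item If there is an $s$-correct refutation, then $\opt(\G)>s$.
\item If \POut{} does not win $\G[\hat s]$, there is an $s$-correct refutation of size polynomial in $N$ and $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
An $s$-correct refutation lets \PIn{} keep every play of $\G[s]$ inside $S$. Item~1 follows by \Cref{lem:res}.

For Item~2, the objective of \PIn{} is a Rabin condition, so by (F1) he has a memoryless winning strategy in $\G[\hat s]$. Let $D$ and $S$ be the sets of states and transitions that occur in the plays consistent with it. As the strategy is memoryless, every infinite path in $S$ is a suffix of such a play and is not accepting. Moreover, for $q\in D$, every response $f$ with at most $\hat s_q$ gates satisfies $\Post(q,f)\cap S\neq\emptyset$.

Fix $q\in D$, and say that $x$ \emph{defeats} $f$ if $\delta(q,f,x)\in S$. Let $V$ be any non-empty set of responses with at most $s$ gates. We claim that some $x$ defeats at least half of $V$. Otherwise, draw $p_q+1$ members of $V$ independently and uniformly. Each of the $2^{p_q}$ inputs defeats all of them with probability less than $2^{-p_q-1}$. So for some outcome, no input defeats all of them. \Cref{lem:select}, with $T=\Delta\setminus S$, then gives a response $f$ with at most $\hat s_q$ gates and $\Post(q,f)\cap S=\emptyset$. This is a contradiction.

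Start with the set of all responses with at most $s$ gates. Repeatedly add to $X_q$ an input that defeats at least half of the remaining ones, and discard those. There are $2^{O((s+N)\log(s+N))}$ responses initially, so polynomially many inputs defeat them all.
\end{proof}

\begin{lemma}\label{lem:upper}
There are constants $a'$ and $c$ such that $\MinCtrl_{N^c}$ is in \Pii2 for Streett HOGs, and $\MinCtrl_{a'N^2}$ is in \Stwo{} for parity HOGs.
\end{lemma}
\begin{proof}
We treat the two conditions in turn.
\begin{description}
\item[Streett.] If \POut{} wins $\G[\hat s]$, then \Cref{thm:el} and~\eqref{eq:shat} give $\opt(\G)\leq N^{\kappa}\cdot2a_0N(s+N)\leq N^cs$ for a suitable $c$. By \Cref{lem:refute}, negative instances therefore have an $s$-correct refutation of polynomial size, and positive instances have none. Since $s$-correctness is a \coNP{} property, the absence of such a refutation is a \Pii2 property.

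\item[Parity.] If \POut{} wins $\G[\hat s]$, then \Cref{lem:plans} and~\eqref{eq:shat} give $\opt(\G)\leq a'N^2s$ for a suitable $a'$. So negative instances have an $s$-correct refutation of polynomial size. Positive instances have a correct plan with at most $s$ gates per state.

The predicate $V$ rejects if $y$ does not encode a plan $(D,T,(f_q)_q)$ with at most $s$ gates per state. Otherwise, it accepts if $z$ does not encode a refutation $(D',S,(X_q)_q)$. If both are well formed, it walks through $D\cap D'$, starting from $q_0$. At a state $q$, it looks for $x\in X_q$ such that $e=\delta(q,f_q,x)$ belongs to $S$. If there is none, it accepts. If $e\notin T$, it rejects. Otherwise it moves to the target of $e$.

The walk never repeats a state, since a cycle in $T\cap S$ would give a path that is both accepting and not accepting. So $V$ runs in polynomial time. It rejects only if $y$ is not a correct plan, and it accepts only if $z$ is not an $s$-correct refutation. \qedhere
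\end{description}
\end{proof}

The matching lower bounds hold for every approximation factor, because \POut{} loses all the negative instances that we construct.

\begin{lemma}\label{lem:lower}
For every function $\rho\geq1$, the problem $\MinCtrl_\rho$ is
\begin{enumerate}
\item \Stwo-hard for reachability, safety, B\"uchi, co-B\"uchi and parity HOGs,
\item \Pii2-hard for Streett HOGs and \Sig2-hard for Rabin HOGs,
\item \PSPACE-hard for Muller and Emerson-Lei HOGs.
\end{enumerate}
\end{lemma}
\begin{proof}
We take the three items in order.
\begin{description}
\item[Symmetric alternation.] Given an instance $I$ of a problem in \Stwo, build a circuit for $V(I,y,z)$ with $s\geq1$ gates. The game has one state. Its inputs are $z$, and its outputs are $y$ together with one proposition per gate. A formula $\gamma$ of linear size states that the gate propositions are consistent with $(y,z)$ and that the circuit accepts. There is a loop with guard $\gamma$ and color $2$, and a loop with guard $\lnot\gamma$ and color $1$. Each of the five types has a condition that accepts $2^\omega$ and rejects $1^\omega$.

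If $I$ is positive, a controller hardwires a suitable $y$ and evaluates the circuit, so $\opt(\G)\leq s$. If $I$ is negative, \PIn{} repeats a suitable $z$ and $\gamma$ never holds.

\item[Streett and Rabin.] We use a succinct form of the consistency test on literals due to Emerson and Jutla~\cite{emersonjutla}. Let $\Psi=\forall b\exists x\,\psi(b,x)$, with $b=(b_1,\dots,b_k)$, and add propositions $u_1,\dots,u_k$. The automaton has one state and $2k+2$ loops. The color of a round is
\begin{itemize}
\item $\mathsf{no}$ if $\psi(b,x)$ is false,
\item $\mathsf{eq}$ if $\psi(b,x)$ is true and $u=b$,
\item $(i,u_i)$ if $\psi(b,x)$ is true and $i$ is the least index with $u_i\neq b_i$.
\end{itemize}
Let $\alpha$ be the Streett condition
\[
\mathsf{Fin}(\{\mathsf{no}\})\land\bigwedge_{i\in[k],\,v\in\{0,1\}}\bigl(\mathsf{Fin}(\{(i,v)\})\lor\mathsf{Inf}(\{(i,1-v)\})\bigr).
\]

If $\Psi$ is true, the player who controls $(b,x)$ can ensure $\alpha$ without seeing the current value of $u$. That player keeps a vector $b$, plays it with a witness $x$, and sets $b_i$ to $v$ after each color $(i,v)$. Then $\mathsf{no}$ never occurs, and $(i,0)$ and $(i,1)$ alternate for every $i$.

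If $\Psi$ is false, the player who controls $u$ ensures $\lnot\alpha$ by repeating a vector $u$ with $\forall x\,\lnot\psi(u,x)$. Indeed, the only possible colors are then $\mathsf{no}$ and the $(i,u_i)$, and one of them occurs infinitely often.

For Streett, give $(b,x)$ and the condition $\alpha$ to \POut. If $\Psi$ is true, she wins with constant responses, so $\opt(\G)\leq N^\kappa$ by \Cref{thm:el}. Otherwise $\opt(\G)=\infty$. Taking $s=\lceil N^\kappa\rceil$ proves \Pii2-hardness.

For Rabin, give $u$ and the condition $\lnot\alpha$ to \POut. Then $\opt(\G)=1$ if $\Psi$ is false, and $\opt(\G)=\infty$ otherwise. Taking $s=1$ proves \Sig2-hardness.

\item[Muller and Emerson-Lei.] Take an explicit Muller game as in (F5), and use its vertices as states. The owner of a vertex with $k$ successors moves to the $j$th one if $j<k$ is the index of that player's first true proposition, and to the last one otherwise. Each transition has the color of its source. This HOG has the same winner. If it is \POut, she wins with constant responses, and $\opt(\G)\leq N^\kappa$ by \Cref{thm:el}. Otherwise $\opt(\G)=\infty$. Finally, a Muller condition can be written as an Emerson-Lei formula of polynomial size. \qedhere
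\end{description}
\end{proof}

Combining \Cref{thm:rabin} with \Cref{lem:inpspace,lem:upper,lem:lower}, we obtain the classification.

\begin{theorem}\label{thm:classification}
For every sufficiently large constant $c$, the problem $\MinCtrl_{N^c}$ is
\begin{itemize}
\item \Stwo-complete for reachability, safety, B\"uchi, co-B\"uchi and parity HOGs,
\item \Pii2-complete for Streett HOGs,
\item \Sig2-complete for Rabin HOGs,
\item \PSPACE-complete for Muller and Emerson-Lei HOGs.
\end{itemize}
\end{theorem}

\begin{remark}
An algorithm as in the first statement of \Cref{thm:sat} solves the corresponding gap problem. By \Cref{lem:lower}, no such algorithm exists for Rabin or Streett conditions, whatever the polynomial bound on the controller, unless $\Sig2\subseteq\mathbf{ZPP}^{\NP}$.

Two intermediate ranges remain open. For parity conditions and factors between $aN$ and $a'N^2$, the problem is \Stwo-hard and in \Sig2. For Streett conditions, we have not determined the least exponent at which it enters the polynomial hierarchy.
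\end{remark}

\end{document}
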